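# Distributed Constraint-Coupled Optimization with ADMM-Consensus: A Sharp Threshold for Timescale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messilem, Carnevale and Carli proposed a primal-dual algorithm in which ADMM-consensus tracks the global quantities. By timescale separation, it converges for every gain $\kappa>0$ on the disagreement of the multipliers if the step size is small enough. We determine how small. Let the local costs be smooth and $\mu$-strongly convex, and let the constraint matrix have full row rank and local blocks of norm at most $\sigma$. For each $\kappa<\sigma^2/\mu$ and fixed ADMM parameters, we construct quadratic problems on large rings of $N$ agents, with conditioning independent of $N$, on which the algorithm diverges unless the step size is $O(N^{-2})$. This order is tight. For $\kappa\ge\sigma^2/\mu$, a step size independent of $N$ suffices on connected graphs of bounded degree. For $\kappa>\sigma^2/\mu$, one explicit step size gives linear convergence for all connected graphs and ADMM parameters. It also does so in mean square under i.i.d. activations and packet losses with any positive update probabilities.

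## 1. Introduction

Many networked systems must share a resource without a coordinator. Each agent has a private cost, and one constraint couples all the decisions. Power balance in a microgrid is a typical example.

One way to design an algorithm for such problems is to take a centralized method and replace each network average by the output of a dynamic consensus protocol. Convergence then follows by timescale separation, that is, by making the optimization much slower than the consensus (Carnevale et al., 2024). ADMM is an attractive protocol because it tolerates random packet losses (Bastianello et al., 2021; Carnevale et al., 2025).

Messilem et al. (2025) apply this design to coupled constraints. Their Lagrangian gives each agent a copy of the multiplier and penalizes disagreement with a gain $\kappa$. For every $\kappa>0$, they prove linear convergence below an unspecified step size. They also give a version for asynchronous and lossy networks, which they test numerically.

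Some other methods need no such separation. Examples are NIDS for consensus optimization (Li et al., 2019) and methods that solve a local subproblem at each step (Chang, 2016; Falsone et al., 2020). Passivity gives local design conditions for further schemes (Hatanaka et al., 2018; Jane-Soneira et al., 2025). On reliable networks, Yarmoshik et al. (2024) attain the optimal complexity for coupled constraints with nested loops. These results do not say whether the tracking design above needs a small step, or whether only its proof does.

In this paper, we show that the answer depends on $\kappa$. For smooth $\mu$-strongly convex costs and a full-row-rank constraint with blocks of norm at most $\sigma$, the worst-case behavior changes exactly at
$$\kappa^\star:=\sigma^2/\mu .$$

- Below $\kappa^\star$, separation is necessary. On vertex-transitive graphs with small algebraic connectivity $\ell$, an explicit problem forces a step size $O(\ell)$ (Theorem 1).
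- From $\kappa^\star$ on, a step size independent of the network size suffices at bounded degree. On rings, with the other constants fixed, the largest safe step jumps from $\Theta(N^{-2})$ to $\Theta(1)$ (Theorem 2 and Corollary 1).
- Strictly above $\kappa^\star$, the step can depend only on $\kappa$ and the local constants. The same step works for the robust algorithm under i.i.d. failures (Theorem 3).

The threshold has a simple meaning. In the energy balance of the algorithm, tracking subtracts $\|A_ix_i\|^2/(2\kappa)$ from the cost of agent $i$. The gain $\kappa^\star$ is the smallest one that always leaves a convex function.

*Notation.* Norms are Euclidean, and $\|v\|_M^2=\langle v,v\rangle_M=v^\top Mv$. A symbol without indices is the stack over all agents, or over all ordered pairs of neighbors. Matrices act blockwise on stacks. The projector $\Pi$ replaces each agent's block by the network average. We write $x^+$ for the next iterate and $\Delta x=x^+-x$.

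## 2. Problem formulation

There are $N\ge2$ agents on a connected undirected graph. Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$. Let $d=\max_id_i$, let $\mathcal L$ be the Laplacian, and let $\ell\le 2d$ be its smallest positive eigenvalue. The problem is
$$\min_x\ \sum_i f_i(x_i)\quad\text{subject to}\quad\sum_i(A_ix_i-b_i)=0,\qquad A_i\in\mathbb R^{m\times n_i}.\tag{1}$$
We use the assumptions of Messilem et al. (2025) and name their constants.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $\|A_i\|\le\sigma$ for all $i$, and $\frac1N\sum_iA_iA_i^\top\succeq\sigma_0^2I$, where $0<\sigma_0\le\sigma$.

Problem (1) then has a unique solution $x^\star$ and multiplier $\lambda^\star$. The algorithm has a step size $\gamma>0$, a gain $\kappa>0$, and ADMM parameters $\rho>0$ and $\beta\in(0,1)$.

**Algorithm 1** (Messilem et al., 2025). With $v_i=\operatorname{col}(A_ix_i-b_i,\lambda_i)$, agent $i$ computes
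$$\alpha_i=\operatorname{col}(r_i,u_i)=\frac{v_i+\sum_{j\in\mathcal N_i}z_{ij}}{1+\rho d_i},\tag{2a}$$
$$x_i^+=x_i-\gamma\big(\nabla f_i(x_i)+A_i^\top u_i\big),\qquad\lambda_i^+=\lambda_i+\gamma\big(\kappa(u_i-\lambda_i)+r_i\big),\tag{2b}$$
$$z_{ij}^+=(1-\beta)z_{ij}+\beta m_{ji},\qquad m_{ji}=2\rho\alpha_j-z_{ji}.\tag{2c}$$

Here $r_i$ and $u_i$ estimate the average constraint residual and the average multiplier. We say that the algorithm *converges* if $x^t\to x^\star$ and all $\lambda_i^t\to\lambda^\star$ from every initial condition.

**Remark 1.** The pseudocode of Messilem et al. (2025) prints the opposite sign in the multiplier step, and $b=\sum_ib_i$ in place of $b_i$. We follow their primal-dual derivation and their closed-form ADMM update.

## 3. Step-Size Limits of the Distributed Algorithm

We first construct the hard problem. Fix $0<\kappa<\kappa^\star$ and $\rho>0$, and set
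$$\theta=\frac{\kappa}{\kappa^\star},\qquad\nu=\frac{(1-\theta)\rho}{14(1+\rho)}.$$

Let the graph be vertex-transitive, and let $\ell$ have multiplicity $k$. Take an $N\times k$ matrix of orthonormal eigenvectors for $\ell$, and let $\omega_i\in\mathbb R^k$ be its $i$-th row multiplied by $\sqrt{N/k}$. The spectral projector commutes with all automorphisms, so its diagonal is constant. Hence
$$\|\omega_i\|=1,\qquad\sum_i\omega_i=0,\qquad\frac1N\sum_i\omega_i\omega_i^\top=\frac Ik.$$
For $x_i\in\mathbb R^2$, define
$$f_i(x_i)=\frac\mu2\|x_i\|^2,\qquad A_i=\sigma\begin{bmatrix}\sqrt\nu&0\\ \sqrt{1-\nu}\,\omega_i&0\end{bmatrix},\qquad b_i=0.\tag{3}$$

Both assumptions hold, with $\sigma_0^2=\sigma^2\min\{\nu,(1-\nu)/k\}$. On a ring, $\ell=4\sin^2(\pi/N)$ and $\omega_i=\operatorname{col}(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$. There are then three constraints, and $\sigma_0^2=\nu\sigma^2$ for every $N$.

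**Theorem 1.** *Let $0<\kappa<\kappa^\star$ and $\rho>0$. There is a constant $C_0$, depending only on $\theta$ and $\rho$, with the following property. Consider problem (3) on a connected vertex-transitive graph with*
$$C_0\,\rho^2d\,\ell\,(1+\kappa/\sigma)\le1.\tag{4}$$
*For every $\beta\in(0,1)$ and every*
$$\gamma\ge C_0\,\rho\beta\ell\,\Big(\frac1\kappa+\frac1\sigma\Big),\tag{5}$$
*Algorithm 1 started at $x_i^0=\operatorname{col}(1,0)$, $\lambda^0=0$, $z^0=0$ satisfies $\limsup_t\|x^t\|^{1/t}>1$.*

The next result shows that neither the range of $\kappa$ nor the order in $\ell$ can be improved.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\kappa>\kappa^\star$, Algorithm 1 converges linearly on every connected graph, for all $\rho>0$ and $\beta\in(0,1)$, whenever*
$$\gamma\le\gamma_0:=\Big(6L+\frac{2\kappa}{\sqrt{1-\kappa^\star/\kappa}}\Big)^{-1}.$$

*(ii) If $\kappa=\kappa^\star$, it converges whenever $\gamma\le c_0$.*

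*(iii) If $0<\kappa<\kappa^\star$, it converges whenever $\gamma\le c_0\ell$.*

*The constant $c_0>0$ depends only on $\mu,L,\sigma,\sigma_0,\kappa,\rho,\beta$ and $d$.*

Fix $\mu,L,\sigma,\sigma_0,\kappa,\rho,\beta$. Let $\bar\gamma_N$ be the largest number such that, for all $\gamma\in(0,\bar\gamma_N)$, Algorithm 1 converges on the ring of $N$ agents for every problem satisfying the assumptions.

**Corollary 1.** *As $N\to\infty$,*
$$\bar\gamma_N=\begin{cases}\Theta(N^{-2})&\text{if }0<\kappa<\kappa^\star\text{ and }\sigma_0^2\le\nu\sigma^2,\\[2pt] \Theta(1)&\text{if }\kappa\ge\kappa^\star.\end{cases}$$

*Proof.* Theorems 1 and 2 give everything except the upper bound in the second case. For that bound, take $A_i=[\sigma\ \ 0]$ and quadratic costs with Hessian $\operatorname{diag}(\mu,L)$. The second coordinate converges only if $\gamma<2/L$. ∎

**Remark 2.** On this last problem, the centralized method with exact averages also needs $\gamma<\mu/\sigma^2$, because its average mode has determinant $1-\gamma\mu+\gamma^2\sigma^2$. For $\kappa=2\kappa^\star$ we have $\gamma_0\ge\frac1{12}\min\{1/L,\mu/\sigma^2\}$. Thus $\gamma_0$ is within an absolute factor of the worst-case centralized limit.

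## 4. Distributed Algorithm Analysis

Section 4.1 passes to error coordinates. Sections 4.2 and 4.3 treat the optimization and consensus parts separately. The same inner product appears in both energy balances, with opposite signs, and cancels when they are added. Sections 4.4 and 4.5 prove the theorems.

### 4.1 Algorithm Reformulation

Let $\alpha^\star=\operatorname{col}(0,\lambda^\star)$ and $v_i^\star=\operatorname{col}(A_ix_i^\star-b_i,\lambda^\star)$. The vectors $\alpha^\star-v_i^\star$ sum to zero. By connectivity, there is a flow $F_{ij}=-F_{ji}$ with $\sum_jF_{ij}=\alpha^\star-v_i^\star$. Then $z_{ij}^\star=\rho\alpha^\star+F_{ij}$ gives a fixed point of (2). We may add to $z^\star$ any element of
$$\mathcal C=\Big\{z:\ z_{ij}=-z_{ji},\ \ \textstyle\sum_jz_{ij}=0\ \text{ for all }i\Big\}.$$

In the proofs, $x,\lambda,z,v,\alpha$ denote deviations from such a fixed point. Put $\mathbf A=\operatorname{blkdiag}(A_i)$ and
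$$y_i=\nabla f_i(x_i^\star+x_i)-\nabla f_i(x_i^\star),\quad a=\mathbf Ax,\quad q=a-r,\quad e=\lambda-u.$$
Algorithm 1 becomes $\Delta x=-\gamma g$, $\Delta\lambda=\gamma h$, $\Delta z=\beta R$, where
$$g=y+\mathbf A^\top u,\qquad h=r-\kappa e,\qquad R_{ij}=2\rho\alpha_j-z_{ij}-z_{ji}.\tag{6}$$
Equation (2a) reads
$$c_i:=v_i-\alpha_i=\operatorname{col}(q_i,e_i)=\sum_{j\in\mathcal N_i}(\rho\alpha_i-z_{ij}).\tag{7}$$

### 4.2 Optimization-Oriented Part Analysis

Let $\kappa\ge\kappa^\star$ and $\varepsilon=1-\kappa^\star/\kappa$. The function $f_i-\|A_i\cdot\|^2/(2\kappa)$ is convex with modulus $\varepsilon\mu$ and is $L$-smooth. Its gradient increment $p_i=y_i-A_i^\top a_i/\kappa$ therefore satisfies
$$\langle x_i,p_i\rangle\ge\max\{\varepsilon\mu\|x_i\|^2,\ \|p_i\|^2/L\}.\tag{8}$$
Define
$$W_i=\frac{\|x_i\|^2+\|\lambda_i\|^2}{2\gamma}+\langle\lambda_i,A_ix_i\rangle,\qquad Q_i=\langle x_i,p_i\rangle+\frac{\|q_i\|^2+\|h_i\|^2}\kappa,$$
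$$M=\begin{bmatrix}2/\kappa&1\\1&\kappa\end{bmatrix}\otimes I_m\succ0.$$
The cross term in $W_i$ is of the kind used by Qu and Li (2019). The metric $M$ couples the two tracked signals, and this coupling makes each agent dissipative.

**Lemma 1.** *If $\kappa\ge\kappa^\star$ and $\gamma\kappa\le1$, then*
$$\Delta W_i+\langle\alpha_i,c_i\rangle_M\le-(1-3\gamma L)Q_i-\frac\gamma4\|g_i\|^2+\gamma\Big(\frac12\|h_i\|^2+\langle h_i,a_i\rangle\Big).$$

The proof is in Appendix A.

### 4.3 Consensus-Oriented Part Analysis

The next identity is the standard averagedness calculation for relaxed ADMM (cf. Bastianello et al., 2021), written for a varying input. Let $U_{ij}=\|z_{ij}\|_M^2/(4\rho\beta)$.

**Lemma 2.** *For any input $v$ and any $M\succ0$, the updates (2a), (2c) satisfy*
$$\sum_{i,j}\Delta U_{ij}=\langle\alpha,c\rangle_M-\frac{1-\beta}{4\rho}\|R\|_M^2.$$

*Proof.* We have
$$\Delta\|z_{ij}\|_M^2=\beta\big(\|m_{ji}\|_M^2-\|z_{ij}\|_M^2\big)-\beta(1-\beta)\|R_{ij}\|_M^2.$$
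In the sum over ordered pairs, replace $m_{ji}$ by $m_{ij}$. Then use $\|m_{ij}\|_M^2-\|z_{ij}\|_M^2=4\rho\langle\alpha_i,\rho\alpha_i-z_{ij}\rangle_M$ and (7). ∎

**Lemma 3.** *For a constant $C$ depending on the problem, graph and parameters,*
$$\|x\|+\|\lambda\|+\operatorname{dist}(z,\mathcal C)\le C\big(\|p\|+\|q\|+\|h\|+\|g\|+\|R\|\big).$$

*Proof.* Call a quantity *controlled* if it obeys a bound of this form.

The identity $R_{ij}-R_{ji}=2\rho(\alpha_j-\alpha_i)$ controls $(I-\Pi)\alpha$. The identity $\sum_ic_i=\frac12\sum_{i,j}R_{ij}$ controls $\Pi e$, and hence $\Pi r=\Pi(h+\kappa e)$. So $r$ is controlled, and so are $a=r+q$, $e=(r-h)/\kappa$ and $y=p+\mathbf A^\top a/\kappa$.

Now $\mu\|x\|\le\|y\|$ controls $x$. Since $\mathbf A^\top u=g-y$ and $\sigma_0\|\Pi u\|\le\|\mathbf A^\top\Pi u\|$, both $u$ and $\lambda=u+e$ are controlled. Finally, (6) and (7) control all $z_{ij}+z_{ji}$ and $\sum_jz_{ij}$. The common kernel of these linear maps is $\mathcal C$. ∎

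We also need the frequency response. Use the transform $\sum_tx^t(1+\zeta)^{-t}$, so that $\Delta$ becomes multiplication by $\zeta$ when the initial value is zero. If $z^0=0$, adding and subtracting (2c) for $(i,j)$ and $(j,i)$ gives
$$z_{ij}=\rho\beta\Big(\frac{\alpha_i+\alpha_j}{\zeta+2\beta}+\frac{\alpha_j-\alpha_i}\zeta\Big).$$
By (7), with $\mathcal D=\operatorname{diag}(d_i)$,
$$v=(I+K(\zeta))\alpha,\qquad K(\zeta)=\rho\,\frac{\zeta\mathcal D+\beta\mathcal L}{\zeta+2\beta}+\frac{\rho\beta\mathcal L}\zeta.\tag{9}$$

**Lemma 4.** *For any input and initial state, the tracking error $o=\alpha-\Pi v$ is the sum of a square-summable sequence and a sequence $\tilde o$ such that, for all $\tau$,*
$$\sum_{t<\tau}\|\tilde o^t\|^2\le\frac C{\ell^2}\sum_{t<\tau}\|\Delta v^t\|^2,\qquad-\sum_{t<\tau}\langle\Delta v^t,\tilde o^t\rangle\le C\sum_{t<\tau}\|\Delta v^t\|^2.$$
*Here $C$ depends only on $\rho,\beta,d$. Both bounds hold separately for each of the $2m$ tracked coordinates.*

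The proof is in Appendix B.

### 4.4 Proof of Theorem 1

The second coordinates of the $x_i$ stay at zero. Write the first column of $A_i$ as $A_i^{(0)}+A_i^{(1)}$, where
$$A_i^{(0)}=\sigma\operatorname{col}(\sqrt\nu,0),\qquad A_i^{(1)}=\sigma\operatorname{col}(0,\sqrt{1-\nu}\,\omega_i).$$
As functions of $i$, these lie in the eigenspaces of $\mathcal L$ for $0$ and $\ell$. Put $w=\rho\beta\ell$. Since the graph is regular, $K$ acts on them by the scalars
$$K_0=\frac{\rho d\zeta}{\zeta+2\beta},\qquad K_1=K_0+\frac w{\zeta+2\beta}+\frac w\zeta.$$
For $j=0,1$, let
$$Y_j=1+K_j,\qquad B_j=Y_j(\zeta Y_j/\gamma+\kappa K_j).$$

We look for a solution of the transformed equations in which every agent's first coordinate has the same transform $X$. Equation (9) and the multiplier update are satisfied by
$$r_i=X\sum_{j=0}^1\frac{A_i^{(j)}}{Y_j},\qquad u_i=X\sum_{j=0}^1\frac{A_i^{(j)}}{B_j},\qquad\lambda_i=X\sum_{j=0}^1\frac{Y_jA_i^{(j)}}{B_j}.$$
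Because $\|\omega_i\|=1$, the primal update gives the same equation at every agent:
$$X=\frac{1+\zeta}{\gamma\Psi(\zeta)},\qquad\Psi(\zeta)=\frac\zeta\gamma+\mu+\sigma^2\Big(\frac\nu{B_0}+\frac{1-\nu}{B_1}\Big).$$
The transformed linear system has a unique solution for large $|\zeta|$, so $X$ is the transform of the actual trajectory.

**Lemma 5.** *There is $\delta_0\in(0,1]$, depending only on $\theta$ and $\rho$, such that $\Psi$ has a zero with positive real part whenever*
$$\delta^2:=\Big(\frac w{\gamma\kappa}+\frac{\rho^2d\ell}2\Big)\Big(1+\frac{w\kappa}{\gamma\sigma^2}\Big)\le\delta_0^2.$$

The proof is in Appendix C. Take $C_0=2/\delta_0^2$. By (4) and (5),
$$\delta^2=\frac w{\gamma\kappa}+\Big(\frac w{\gamma\sigma}\Big)^2+\frac{\rho^2d\ell}2\Big(1+\frac\kappa\sigma\cdot\frac w{\gamma\sigma}\Big)\le\frac1{C_0}+\frac1{2C_0}\le\delta_0^2.$$
Thus the rational function $X$ has a pole with $|1+\zeta|>1$. The Cauchy–Hadamard formula gives $\limsup_t\|x^t\|^{1/t}>1$. ∎

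### 4.5 Proof of Theorem 2

Put $E=\|x\|^2+\|\lambda\|^2$. For $\kappa\ge\kappa^\star$, put also $Q=\sum_iQ_i$ and
$$V=\sum_iW_i+\sum_{i,j}U_{ij},\qquad D=\frac Q2+\frac\gamma4\|g\|^2+\frac{1-\beta}{4\rho}\|R\|_M^2.$$
If $\gamma\sigma\le1/6$, then
$$\frac{\|x_i\|^2+\|\lambda_i\|^2}{3\gamma}\le W_i\le\frac{\|x_i\|^2+\|\lambda_i\|^2}\gamma.\tag{10}$$

*(i)* Since $\sigma^2\le\kappa L$, the bound $\gamma\le\gamma_0$ gives $\gamma\sigma\le1/6$ and $\gamma\kappa\le1/2$. By (8), $\|a_i\|^2\le\kappa\langle x_i,p_i\rangle/\varepsilon$. Therefore
$$\frac12\|h_i\|^2+\langle h_i,a_i\rangle\le\frac\kappa2Q_i+\frac\kappa{2\sqrt\varepsilon}Q_i\le\frac\kappa{\sqrt\varepsilon}Q_i.$$
Moreover, $\gamma(3L+\kappa/\sqrt\varepsilon)\le1/2$. Adding Lemmas 1 and 2 gives
$$\Delta V\le-D.\tag{11}$$

This holds for every choice of fixed point in $z^\star+\mathcal C$, and $D$ does not depend on the choice. So (11) also holds for the minimum $\hat V$ of $V$ over these choices. Lemma 3 and (8) give $\hat V\le CD$. Hence $\hat V$ decays geometrically, and so does $E$ by (10).

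In the remaining two parts, $C$ depends only on the parameters listed in the theorem. The symbol $O(1)$ denotes a bound independent of the horizon $\tau$. We write $o_r,o_u$ for the two blocks of $o$.

*(ii)* Since $a=h+q+\kappa e$, we have $\frac12\|h\|^2+\langle h,a\rangle\le2\kappa Q+\kappa\langle h,e\rangle$. If $\gamma(3L+2\kappa)\le1/4$, Lemmas 1 and 2 give
$$\Delta V\le-D-\frac Q4+\kappa\langle\Delta\lambda,e\rangle.$$
Write $e=(I-\Pi)\lambda-o_u$, and note that $\langle\Delta\lambda,(I-\Pi)\lambda\rangle\le\frac12\Delta\|(I-\Pi)\lambda\|^2$. Apply the second bound of Lemma 4 to $o_u$, and Young's inequality to its square-summable part. This yields
$$\sum_{t<\tau}\langle\Delta\lambda^t,e^t\rangle\le\frac12\|\lambda^\tau\|^2+C\gamma^2\sum_{t<\tau}Q^t+O(1).$$
Choose $c_0$ so small that also $C\kappa c_0^2\le1/4$ and $c_0\sigma\le1/6$. By (10), $V^\tau\ge\frac\kappa2\|\lambda^\tau\|^2$. It follows that $\sum_tD^t<\infty$, and Lemma 3 gives convergence.

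*(iii)* We use a small-gain argument, as Nedić et al. (2017) do for gradient tracking. The optimization part reads
$$\Delta x=-\gamma(y+\mathbf A^\top\Pi\lambda+\mathbf A^\top o_u),\qquad\Delta\lambda=\gamma\big(\Pi\mathbf Ax-\kappa(I-\Pi)\lambda+o_r+\kappa o_u\big).$$
Let $P=E/2+\epsilon_1\langle x,\mathbf A^\top\Pi\lambda\rangle$, with $\epsilon_1=\min\{1/(2\sigma),\,\mu/(L^2+2\sigma^2)\}$. Then $P\ge E/4$. When $o=0$, the coefficient of $\gamma$ in $\Delta P$ is
$$-\langle x,y\rangle-\kappa\|(I-\Pi)\lambda\|^2+\epsilon_1\big(\|\Pi\mathbf Ax\|^2-\langle y,\mathbf A^\top\Pi\lambda\rangle-\|\mathbf A^\top\Pi\lambda\|^2\big).$$
This is at most
$$-\frac\mu2\|x\|^2-\kappa\|(I-\Pi)\lambda\|^2-\frac{\epsilon_1\sigma_0^2}2\|\Pi\lambda\|^2.$$

The other terms of $\Delta P$ are at most $C\gamma\sqrt E\|o\|+C\gamma^2(E+\|o\|^2)$. Since $\gamma\le2dc_0$, a small $c_0$ gives $\Delta P\le-\gamma E/C+C\gamma\|o\|^2$. Thus
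$$\sum_{t<\tau}E^t\le C\sum_{t<\tau}\|o^t\|^2+O(1).$$
Also $\|\Delta v\|^2\le C\gamma^2(E+\|o\|^2)$. The first bound of Lemma 4 now gives
$$\sum_{t<\tau}\|o^t\|^2\le C(\gamma/\ell)^2\sum_{t<\tau}\|o^t\|^2+O(1).$$
If $Cc_0^2\le1/2$, both sums stay bounded, so $E^t\to0$. ∎

## 5. Robust Distributed Algorithm

In the robust algorithm of Messilem et al. (2025), agent $i$ performs (2b) only when it is active. It performs (2c) only when both $i$ and $j$ are active and the current message $m_{ji}$ arrives. All other variables keep their values.

**Assumption 3.** The patterns of activations and deliveries are i.i.d. across rounds, with arbitrary dependence within a round. Agent $i$ is active with probability $\pi_i>0$, and $z_{ij}$ is updated with probability $\pi_{ij}>0$.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) If $\kappa>\kappa^\star$ and $\gamma\le\gamma_0$, the robust algorithm converges almost surely, and linearly in mean square, for every connected graph and all $\rho>0$, $\beta\in(0,1)$.*

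*(ii) Let $\kappa<\kappa^\star$, with the graph, problem and initial condition of Theorem 1. Suppose $\pi_i=\pi_{\rm a}$ and $\pi_{ij}=\pi_{\rm c}$ for all agents and links. Then $\limsup_t\|\mathbb Ex^t\|^{1/t}>1$ whenever*
$$\gamma\ge C_0\frac{\pi_{\rm c}}{\pi_{\rm a}}\,\rho\beta\ell\,\Big(\frac1\kappa+\frac1\sigma\Big).$$

Thus, below the threshold, no step size works for all loss rates, even on one fixed ring of sufficient size.

*Proof.* (i) Following the weighting idea of Iutzeler et al. (2013), set
$$V_\pi=\sum_i\frac{W_i}{\pi_i}+\sum_{i,j}\frac{U_{ij}}{\pi_{ij}}.$$
Each summand depends on a single block of variables. That block either takes its synchronous update or stays fixed. Hence the conditional expectation of $\Delta V_\pi$ equals the synchronous increment of $V$, which is at most $-D$ by (11).

Minimize over $z^\star+\mathcal C$ and apply Lemma 3, as in Section 4.5. The expectation of the minimum decays geometrically. So $\mathbb E[E^t]$ decays geometrically, and $\sum_tE^t<\infty$ almost surely.

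(ii) The iteration is linear, and each pattern is independent of the current state. The mean therefore follows Algorithm 1 with $(\gamma,\beta)$ replaced by $(\pi_{\rm a}\gamma,\pi_{\rm c}\beta)$. Apply Theorem 1. ∎

## 6. Iteration Counts

We now show that the threshold also affects the speed of Algorithm 1. Multiplying all $A_i,b_i$ by one positive factor does not change $x^\star$, so we normalize $\sigma^2=\mu L$. Then $\kappa^\star=L$. Put
$$\chi_f=L/\mu,\qquad\chi_A=\sigma^2/\sigma_0^2,\qquad\chi=\chi_f\chi_A,\qquad\chi_G=d/\ell.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\sigma^2=\mu L$. Take $\kappa=2L$, $\gamma=1/(12L)$ and $\beta=1/2$. For a suitable choice of $z^\star$, the function $V\ge4LE$ halves every $O(T)$ iterations, with an absolute constant, where*

*(i) $T=\chi_A(\chi_f+\chi_G)$ if $\rho=1/d$;*

*(ii) $T=\chi+\sqrt{\chi\chi_G}$ if $A_iA_i^\top\succeq\sigma_0^2I$ for every $i$ and $\rho=(\chi d\ell)^{-1/2}$.*

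For comparison, fix $\theta\in(0,1)$, $\rho$ and $\beta$, and take $\kappa=\theta L$. Consider problem (3) on a ring with $N^2\ge C\sqrt{\chi_f}$, where $C$ is large enough for (4). By Theorem 1, every convergent step size has $\gamma\mu=O(N^{-2}\chi_f^{-1/2})$. The second coordinates are multiplied by $1-\gamma\mu$ at each step, so halving them takes $\Omega(N^2\sqrt{\chi_f})$ iterations. With the tuning of Theorem 4(i), the same problem needs $O(N^2+\chi_f)$.

For resource allocation, where $A_i=\sigma I$, part (ii) gives $O(\sqrt{\chi_f\chi_G})$ once $\chi_G\ge\chi_f$. This is the order that Nedić et al. (2018) obtain with Nesterov's method. These counts describe Algorithm 1. They do not improve on the optimal nested-loop method of Yarmoshik et al. (2024).

*Proof.* Here $\lesssim$ hides absolute constants. We have $\varepsilon=1/2$ and $\gamma\le\gamma_0$. So $V$ is nonincreasing and $\sum_tD^t\le V^0$.

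*Agent variables.* The form $\|\operatorname{col}(r,u)\|_M^2$ is equivalent to $\|r\|^2/L+L\|u\|^2$. From (6)–(8),
$$\mu\|x\|^2+\frac{\|a\|^2+\|r\|^2+\|\mathbf A^\top u\|^2}L+\|c\|_M^2+\frac{\|R\|_M^2}\rho\lesssim D.$$
In case (ii), this gives $L\|u\|^2\lesssim\Gamma D$ with $\Gamma=\chi$.

In general, $R_{ij}-R_{ji}=2\rho(\alpha_j-\alpha_i)$ gives $L\|(I-\Pi)u\|^2\lesssim D/(\rho\ell)$. Also $\sigma_0\|\Pi u\|\le\|\mathbf A^\top u\|+\sigma\|(I-\Pi)u\|$. So the same bound holds with $\Gamma=\chi_A(\chi_f+1/(\rho\ell))$. In both cases,
$$\sum_iW_i+\|\alpha\|_M^2\lesssim\Gamma D.\tag{12}$$

*Edge variables.* In the rest of the proof, norms and inner products use $M$. Choose $z^\star$ so that $z^0\perp\mathcal C$. Since $R\perp\mathcal C$, this holds at all times, and $z^t\to0$ geometrically by Section 4.5.

The antisymmetric part of $z$ is then a gradient: $(z_{ij}-z_{ji})/2=\phi_i-\phi_j$ with $\Pi\phi=0$. Put $S_i=\sum_jz_{ji}$ and $J=\langle\phi,\mathcal L\phi\rangle$. By (6) and (7),
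$$\Delta\phi=-\frac\rho2(I-\Pi)\alpha,\qquad\Delta S=c+\mathcal L\phi,$$
$$2J\le\|z\|^2\le2J+2\rho^2d\|\alpha\|^2+\frac12\|R\|^2.$$
Moreover, $\|S\|^2\le d\|z\|^2$ and $\|\phi\|^2\le J/\ell$. Hence $|\langle S,\phi\rangle|\le\sqrt{\chi_G}\|z\|^2$. Expanding $\Delta\langle S,\phi\rangle=\langle\Delta S,\phi\rangle+\langle S^+,\Delta\phi\rangle$ gives
$$J\le2\Delta\langle S,\phi\rangle+\|c\|^2/\ell+\rho\sqrt d\,\|z^+\|\|\alpha\|.$$
Summing over $t$ and absorbing $\|z^+\|$ by Young's inequality, we get
$$\sum_t\|z^t\|^2\lesssim\sqrt{\chi_G}\|z^0\|^2+\sum_t\Big(\frac{\|c^t\|^2}\ell+\rho^2d\|\alpha^t\|^2+\|R^t\|^2\Big).$$

Divide by $2\rho$ and combine with (12):
$$\sum_tV^t\lesssim\Big((1+\rho d)\Gamma+\frac1{\rho\ell}+\sqrt{\chi_G}\Big)V^0\lesssim TV^0.$$
Monotonicity gives $tV^t\lesssim TV^0$. The same argument applies from any starting time. ∎

## 7. Conclusions

The gain $\kappa$ does not change the saddle point of the Lagrangian, but it decides whether the distributed algorithm needs timescale separation. Below $\sigma^2/\mu$, the worst-case step size on rings is of order $N^{-2}$. Strictly above it, one step size works on every connected graph and under all i.i.d. failures with positive update probabilities.

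The threshold is a worst case over the problem class. Our example uses rank-deficient local blocks and vertex-transitive graphs. We have not determined the threshold for narrower classes such as $A_i=I$, or the exact step-size order on arbitrary graphs.

## Appendix A. Proof of Lemma 1

Drop the index $i$. Direct expansion gives
$$\Delta W=-\langle x,g\rangle+\langle\lambda,h\rangle+\gamma\Big(\frac{\|g\|^2+\|h\|^2}2+\langle h,a\rangle-\langle A^\top(\lambda+\gamma h),g\rangle\Big),$$
$$\langle\alpha,c\rangle_M=\frac2\kappa\langle r,q\rangle+\langle r,e\rangle+\langle u,q\rangle+\kappa\langle u,e\rangle.$$
In the sum below, substitute $g=y+A^\top u$, $\lambda=u+e$, $h=r-\kappa e$ and $a=r+q$. All terms containing $u$ cancel:
$$\begin{aligned}-\langle x,g\rangle+\langle\lambda,h\rangle+\langle\alpha,c\rangle_M&=-\langle x,y\rangle+2\langle e,r\rangle-\kappa\|e\|^2+\frac2\kappa\langle r,q\rangle\\&=-\langle x,y\rangle+\frac{\|a\|^2-\|q\|^2-\|h\|^2}\kappa=-Q.\end{aligned}$$

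Next, $e=(a-q-h)/\kappa$ gives $A^\top(\lambda+\gamma h)=g-\tilde p$, where
$$\tilde p=p+\frac1\kappa A^\top q+\frac{1-\gamma\kappa}\kappa A^\top h.$$
By (8) and $\sigma^2/\kappa\le L$, we have $\|\tilde p\|^2\le3LQ$. Therefore
$$\frac12\|g\|^2-\langle g-\tilde p,g\rangle\le-\frac14\|g\|^2+\|\tilde p\|^2\le-\frac14\|g\|^2+3LQ.$$
Substitution into $\Delta W$ proves the lemma. ∎

## Appendix B. Proof of Lemma 4

The consensus part acts identically on each tracked coordinate, so we treat one coordinate.

First hold the input at $v^0$. As in Section 4.1, there is a fixed point with output $\Pi v^0$. Apply Lemma 2 with $M=I$ to the deviation from it, for which $c=-\alpha$. This shows that the resulting tracking error is square-summable.

By linearity, the remaining error $\tilde o$ is the zero-state response to $\Delta v$ of
$$H(\zeta)=\frac{G(\zeta)-\Pi}\zeta,\qquad G=(I+K)^{-1}.$$
From zero state, Lemma 2 gives $\sum_{t<\tau}\|\alpha^t\|^2\le\sum_{t<\tau}\langle\alpha^t,v^t\rangle$. So $G$ has gain at most one, and $\|G(\zeta)\|\le1$ for $|1+\zeta|\ge1$. In this region, $|\zeta+2\beta|\ge1-|1-2\beta|>0$.

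For $\alpha=Gv$, equation (9) gives
$$\rho\beta\mathcal L\alpha=\zeta\Big(v-\alpha-\rho\frac{\zeta\mathcal D+\beta\mathcal L}{\zeta+2\beta}\alpha\Big),\qquad\Pi(v-\alpha)=\frac{\rho\zeta\,\Pi\mathcal D\alpha}{\zeta+2\beta}.$$
Since $\ell\le\|\mathcal L\|\le2d$, we obtain $\|\alpha-\Pi v\|\le C|\zeta|\|v\|/\ell$. Thus $H$ is stable and has gain at most $C/\ell$. This proves the first bound.

For the second bound, let $|1+\zeta|=1$ and $\zeta\ne0$. Then $\operatorname{Re}\zeta^{-1}=-1/2$ and $\operatorname{Re}\zeta^{-2}\le1/4$. Using $v=\alpha+K\alpha$,
$$-\operatorname{Re}v^*Hv=\operatorname{Re}\frac{\alpha^*K\alpha+\|K\alpha\|^2-\|(I-\Pi)v\|^2}\zeta\le\frac{\|v\|^2}2+\operatorname{Re}\frac{\alpha^*K\alpha}\zeta.$$
Furthermore,
$$\frac K\zeta=\frac{\rho\mathcal D}{\zeta+2\beta}+\rho\mathcal L\Big(\frac\beta{\zeta^2}+\frac1{2\zeta}-\frac1{2(\zeta+2\beta)}\Big).$$
Both scalar coefficients have real parts bounded above. Both $\alpha^*\mathcal D\alpha$ and $\alpha^*\mathcal L\alpha$ lie in $[0,2d\|v\|^2]$. Hence $-\operatorname{Re}v^*Hv\le C\|v\|^2$. Apply Parseval's identity to $\Delta v$ truncated at time $\tau$, and use causality. ∎

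## Appendix C. Proof of Lemma 5

*Rescaling.* Put
$$\Lambda=\frac1{\gamma\kappa}+\frac{\rho d}{2\beta},\qquad\vartheta=\Big(1+\frac{w\kappa}{\gamma\sigma^2}\Big)^{-1},\qquad\xi=\frac{\rho d}{2\beta\Lambda},\qquad\eta=\frac1{2\beta\Lambda}.$$
Then $w\Lambda=\vartheta\delta^2$, and $(\vartheta,\xi,\eta)$ lies in the compact box $\mathcal K=[0,1]^2\times[0,1/\rho]$.

Substitute $\zeta=ws/\delta$. Then $\zeta/(\gamma\kappa)=(1-\xi)\vartheta\delta s$ and $\zeta/(2\beta)=\eta\vartheta\delta s$. It follows that $K_0=\vartheta\delta\hat K_0$ and $K_1=\delta\hat K_1$, where
$$\hat K_0=\frac{\xi s}{1+\eta\vartheta\delta s},\qquad\hat K_1=\frac{\vartheta(\xi s+\eta\delta)}{1+\eta\vartheta\delta s}+\frac1s.$$
Likewise, $B_0=\kappa\vartheta\delta\hat B_0$ and $B_1=\kappa\delta\hat B_1$, where
$$\hat B_0=(1-\xi)sY_0^2+\hat K_0Y_0,\qquad\hat B_1=(1-\xi)\vartheta sY_1^2+\hat K_1Y_1.$$
Multiplying $\Psi$ by $\kappa\vartheta\delta/\sigma^2$ gives
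$$\Phi(s,\delta)=(1-\vartheta)s+\theta\vartheta\delta+\frac\nu{\hat B_0}+\frac{\vartheta(1-\nu)}{\hat B_1}.$$
We regard $\Phi$ as a rational function of the independent variables $s,\delta,\vartheta,\xi,\eta$.

*The root at $\delta=0$.* Here $\hat B_0=s$ and $\hat B_1=\vartheta s+1/s$. Thus $s_0=\mathrm i\sqrt\Omega$ is a root if
$$\Omega\Big(1-\vartheta+\frac{\vartheta(1-\nu)}{1-\vartheta\Omega}\Big)=\nu.$$
The left side increases on $[0,1/2]$. It is at most $\nu$ at $\Omega=\nu$, and at least $\nu$ at $\Omega=\nu/(1-\nu)\le1/2$. So there is a unique solution in $[\nu,\nu/(1-\nu)]$. At this root,
$$\partial_s\Phi=1-\vartheta+\frac\nu\Omega+\frac{\vartheta(1-\nu)(1+\vartheta\Omega)}{(1-\vartheta\Omega)^2}\in(0,8].\tag{13}$$

*The direction in which the root moves.* At $\delta=0$,
$$\partial_\delta\hat B_0=\vartheta s^2\big(1-(1-\xi)^2-\eta\xi\big),$$
$$\partial_\delta\hat B_1=\hat B_1^2-(1-\xi)^2\vartheta^2s^2+\eta\vartheta(1-\vartheta\xi s^2).$$
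At $s_0$ we have $\hat B_1^2=-(1-\vartheta\Omega)^2/\Omega$. Hence
$$\partial_\delta\Phi=\vartheta\Big[\theta-1+\nu\big((1-\xi)^2+\eta\xi\big)+(1-\nu)\vartheta\Omega\,\frac{(1-\xi)^2\vartheta\Omega+\eta(1+\vartheta\xi\Omega)}{(1-\vartheta\Omega)^2}\Big].$$
Use $(1-\nu)\Omega\le\nu$ and $\Omega\le1/2$. The last two terms in the bracket sum to at most
$$\nu(1+\eta)+\nu(2+6\eta)\le7\nu(1+1/\rho)=\frac{1-\theta}2.$$
So $\partial_\delta\Phi$ is real and
$$\partial_\delta\Phi\le-\vartheta(1-\theta)/2.\tag{14}$$

*Uniformity.* By (13), the implicit function theorem and compactness, the root extends to a smooth function $s(\delta,\vartheta,\xi,\eta)$ on $[0,\delta_1]\times\mathcal K$ for some $\delta_1>0$. By (13) and (14), $\partial_\delta s\ge\vartheta(1-\theta)/16$ at $\delta=0$.

For $\vartheta=0$, the function $\Phi=s+\nu/s$ does not depend on $\delta$. Thus $\partial_\delta^2s$ vanishes there, and smoothness gives $|\partial_\delta^2s|\le C\vartheta$ throughout. Taylor's theorem yields
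$$\operatorname{Re}s\ge\vartheta\delta\Big(\frac{1-\theta}{16}-\frac{C\delta}2\Big).$$
The constants $\delta_1$ and $C$ depend only on $\theta$ and $\rho$. The actual parameters have $\vartheta,\delta>0$. So $\operatorname{Re}\zeta=(w/\delta)\operatorname{Re}s>0$ for all $\delta\le\delta_0$, once $\delta_0$ is small enough. ∎

## References

Bastianello, N., Carli, R., Schenato, L., and Todescato, M. (2021). Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence. *IEEE Trans. Automatic Control*, 66(6), 2620–2635.

Carnevale, G., Bastianello, N., Notarstefano, G., and Carli, R. (2025). ADMM-Tracking Gradient for distributed optimization over asynchronous and unreliable networks. arXiv:2309.14142.

Carnevale, G., Mimmo, N., and Notarstefano, G. (2024). A unifying system theory framework for distributed optimization and games. arXiv:2401.12623.

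Chang, T.-H. (2016). A proximal dual consensus ADMM method for multi-agent constrained optimization. *IEEE Trans. Signal Processing*. arXiv:1409.3307.

Falsone, A., Notarnicola, I., Notarstefano, G., and Prandini, M. (2020). Tracking-ADMM for distributed constraint-coupled optimization. *Automatica*, 117.

Hatanaka, T., Chopra, N., Ishizaki, T., and Li, N. (2018). Passivity-based distributed optimization with communication delays using PI consensus algorithm. *IEEE Trans. Automatic Control*, 63(12).

Iutzeler, F., Bianchi, P., Ciblat, P., and Hachem, W. (2013). Asynchronous distributed optimization using a randomized alternating direction method of multipliers. *IEEE Conf. on Decision and Control*.

Jane-Soneira, P., Muller, C., Strehle, F., and Hohmann, S. (2025). Passivity-based local design conditions for global optimality in distributed convex optimization. arXiv:2503.09854.

Li, Z., Shi, W., and Yan, M. (2019). A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Processing*. arXiv:1704.07807.

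Messilem, M.A., Carnevale, G., and Carli, R. (2025). Distributed constraint-coupled optimization: harnessing ADMM-consensus for robustness. arXiv:2502.06763.

Nedić, A., Olshevsky, A., and Shi, W. (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optimization*, 27(4).

Nedić, A., Olshevsky, A., and Shi, W. (2018). Improved convergence rates for distributed resource allocation. *IEEE Conf. on Decision and Control*, 172–177.

Qu, G. and Li, N. (2019). On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, 3(1).

Yarmoshik, D., Rogozin, A., Kiselev, N., Dorin, D., Gasnikov, A., and Kovalev, D. (2024). Decentralized optimization with coupled constraints. arXiv:2407.02020.
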